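# Efficient estimation in structural mean models for instrumented difference-in-differences when the nuisance functions cannot be estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumented difference-in-differences corrects for unmeasured confounding with a variable that is a valid instrument on the trend scale. For count and rare binary outcomes, Vo et al. (2022) obtained $\sqrt n$-inference in a multiplicative structural mean model, provided that the nuisance functions are estimated faster than $n^{-1/4}$. This requirement fails for covariates with many levels. We determine the exact efficiency bound when the number of levels may be proportional to the sample size, so that the nuisance functions cannot be estimated consistently, and we construct an estimator that attains it. Under the rate conditions of Vo et al., the same construction attains the classical semiparametric bound, which their estimator generally does not. The theory also covers the logistic link without a rare outcome assumption, a case they left open. With $K$ equiprobable levels, the minimax rate is $n^{-1/2}+(K^{k-1}/n^k)^{1/2}$, where $k=2$ for the multiplicative model and $k=8$ for the logistic model at a nonzero effect.

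## 1 Introduction

Observational estimates of a treatment effect can be distorted by confounders that the data do not record. Instrumented difference-in-differences (Ye et al., 2023) addresses this problem with a variable that shifts the trend in exposure but is otherwise unrelated to the trend in outcome. Vo et al. (2022) extended the design to count and rare binary outcomes through a multiplicative structural mean model. Their main estimation result, Theorem 3, concerns a constant effect with an unspecified outcome trend. It gives a $\sqrt n$-consistent, asymptotically normal estimator when a second-order remainder is negligible. They ensure this by estimating six regression functions faster than $n^{-1/4}$.

That result has three limitations. For a covariate with $K$ unstructured levels, such as medical practice crossed with diagnosis, its rate condition requires $K=o(n^{1/2})$. Its variance is the bound for a moment equation chosen by the analyst, and generally exceeds the bound for the model. It also excludes the logistic link, for which no suitable residual was known. Later work treats case-control sampling with a rare outcome and a parametric trend (Le et al., 2026), and doubly robust estimation on the additive scale (Raaschou-Pedersen, 2026). The closest result for covariates with many levels is due to Zeng et al. (2024). They find the minimax rate $n^{-1/2}+K^{1/2}/n$ for a homogeneous additive effect without unmeasured confounding. This is a rate, rather than an efficiency bound.

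In this paper we remove all three limitations. Our contributions are as follows.

First, we find all estimating functions that are free of nuisance parameters (Theorem 1). They are the multiples of one residual, which involves two individuals in the multiplicative model and eight in the logistic model.

Second, we construct an asymptotically normal estimator that does not need consistent estimates of the nuisance functions (Theorem 2). Strata may have any mixture of sizes, and counts may be unbounded. With machine learning estimates of two nuisance functions, the construction is semiparametric efficient under conditions on the rates that are weaker than those of Vo et al. (Corollary 1).

Third, we prove that this estimator is locally asymptotically minimax, with the exact constant, for discrete covariates with up to order $n$ levels (Theorem 3). The bound is strictly larger than the classical one when stratum sizes stay bounded. With still more levels, the estimator attains the minimax rate (Theorem 4).

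Several ideas come from earlier work. Within-stratum cross-products go back to Mantel and Haenszel (1959) and Breslow (1981), and Jochmans (2017) uses them in two-way multiplicative models. Bonhomme (2012) and Bonhomme et al. (2024) eliminate incidental parameters from likelihood models. Pfanzagl (1993) and Strasser (1996) study bounds that depend on the empirical distribution of such parameters. The classical bound is of the type derived by Chamberlain (1992), and product-rate conditions with cross-fitting are standard (Chernozhukov et al., 2018). Stratification on estimated scores is due to Rosenbaum and Rubin (1983), and our pilot estimator follows the principle of Domínguez and Lobato (2004). To our knowledge, the bound for small strata with nonparametric outcome laws, its attainment across all stratum sizes, and the logistic results are new. Proofs are in the Supplementary Materials.

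## 2 Multiplicative and logistic structural mean models

### 2.1 Identification

We observe $n$ independent copies of $(X,V)$, where $X$ is a vector of baseline covariates and $V=(Z,D_0,Y_0,D_1,Y_1)$. The instrument $Z$ and the exposures $D_t$ are binary. The outcomes $Y_t$ are binary or counts. Write $\mathcal V$ for the range of $V$, $\mathcal V_0=\{0,1\}^5$, and $P_x$ for the law of $V$ given $X=x$. We use $Pf$ for an integral and $P^N$ for a product measure.

In the multiplicative model of Vo et al. (2022), a constant log rate ratio $\beta$ satisfies

$$E\{Y_1e^{-\beta D_1}-e^{m(X)}Y_0e^{-\beta D_0}\mid X,Z\}=0, \tag{1}$$

with $m$ unspecified. Put $\mu_{tz}=P\{1(Z=z)Y_te^{-bD_t}\}$ and

$$Q_b(P)=\mu_{11}\mu_{00}-\mu_{10}\mu_{01}. \tag{2}$$

When these means are positive, (1) holds for some $m$ if and only if $Q_\beta(P_X)=0$.

For binary outcomes, we also consider the logistic version of their model for the effect among the exposed (compare Vansteelandt and Goetghebeur, 2003). With $Y_t^0$ the outcome without exposure, it states that

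$$\begin{aligned}
\operatorname{logit}E(Y_t\mid D_t,X,Z)-\operatorname{logit}E(Y_t^0\mid D_t,X,Z)&=\beta D_t,\\
\operatorname{logit}E(Y_1^0\mid X,Z)-\operatorname{logit}E(Y_0^0\mid X,Z)&=m(X).
\end{aligned}$$

For each $(t,z)$, let $\pi_{dy}=P(Z=z,D_t=d,Y_t=y)$. Put $\zeta_z=P(Z=z)$, $u=e^{-b}$, and

$$L_{tz}=u\pi_{11}+\pi_{10},\qquad A_{tz}=\pi_{01}L_{tz}+u\pi_{11}(\pi_{11}+\pi_{10}),\qquad B_{tz}=\zeta_zL_{tz}-A_{tz}.$$

At $b=\beta$ and $P=P_X$, the first equation of the model makes $A_{tz}/B_{tz}$ the odds of $Y_t^0=1$ given $X$ and $Z=z$. The second equation then says that $Q_\beta(P_X)=0$, where now

$$Q_b(P)=A_{11}B_{01}B_{10}A_{00}-B_{11}A_{01}A_{10}B_{00}. \tag{3}$$

In both cases we take $Q_\beta(P_X)=0$ as the observed-data model. The function $Q_b$ is a homogeneous polynomial of degree $k$, with $k=2$ in (2) and $k=8$ in (3). Hence $Q_b(P)=P^kq_b$ for a symmetric kernel $q_b$. For (2),

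$$q_b(v,v')=(z-z')(w_1w_0'-w_0w_1')/2,\qquad w_t=y_te^{-bd_t}.$$

### 2.2 Residuals free of nuisance parameters

For a symmetric weight $g$ with $N-k$ arguments, define

$$\psi_{b,g}(v_1,\ldots,v_N)=N\binom Nk^{-1}\sum_{I\subset\{1,\ldots,N\},\,|I|=k}q_b(v_I)\,g(v_{-I}).$$

Each residual is weighted by a function of the remaining individuals, so

$$P^N\psi_{b,g}=NQ_b(P)\,P^{N-k}g. \tag{4}$$

**Theorem 1.** *Fix $\beta$, with $\beta\ne0$ in the logistic model. A symmetric function $h$ on $\mathcal V^N$ satisfies $P^Nh=0$ for all finitely supported $P$ with $Q_\beta(P)=0$ if and only if either $N<k$ and $h=0$, or $N\ge k$ and $h=\psi_{\beta,g}$ for some $g$.*

Vo et al. asked for a logistic analogue of the residual in (1). Theorem 1 supplies one and shows that it needs eight individuals. A residual for one individual does not exist even when the trend is known. This parallels a finding of Robins and Rotnitzky (2004) for ordinary instruments.

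**Proposition 1.** *Fix $\beta\ne0$ and $m$. If $E\{\epsilon(X,V)\mid X,Z\}=0$ under every law in the logistic model with these values, then $\epsilon=0$.*

## 3 Estimation with baseline covariates

### 3.1 Strata and information

Fix a compact interval $\Theta$ and a constant $c>0$. Put $\bar y=1+y_0+y_1$ and $\mathcal P=\{P:P\bar y^4\le1/c\}$. This set is compact in total variation. A dot denotes differentiation in $b$, with any weight $g$ held fixed. Define

$$\phi_{b,P}(v)=k\{P^{k-1}q_b(v,\cdot)-Q_b(P)\},\qquad \sigma_b^2(P)=P\phi_{b,P}^2,$$

$$a_b(P)=\dot Q_b(P)/\max\{c,\sigma_b^2(P)\},\qquad i_b(P)=a_b(P)\dot Q_b(P).$$

The data law may depend on $n$, with effect $\beta_n\in\Theta$. Let $S=S_n(X)$ be a finite-valued stratification. Stratum $s$ has $N_s$ members, and $P_s$ is the law of $V$ given $S=s$. Set

$$M=\sum_{s:N_s\ge k}N_s,\qquad \Pi_n=M^{-1}\sum_{s:N_s\ge k}N_s\,\delta_{(N_s,P_s)}.$$

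The *profile* $\Pi_n$ is a probability measure on the compact space $\{k,k+1,\ldots,\infty\}\times\mathcal P$. Strata may first be deleted by any rule based on their sizes. For a finite measure $\Pi$ on this space, $\Pi_N$ denotes its restriction to size $N$.

For a finite measure $G$ on $\mathcal P$, let

$$f_N(g;b,P)=N^{-1}P^N(2\dot\psi_{b,g}-\psi_{b,g}^2),\qquad I_N(b,G)=\sup_{g\text{ bounded}}\int f_N(g;b,P)\,dG(P).$$

Maximizing over the scale of $g$ shows that $I_N$ is the best ratio of squared slope to second moment, per individual. The information of a profile is

$$\mathcal I(\Pi)=\sum_{k\le N<\infty}I_N(\beta,\Pi_N)+\int i_\beta\,d\Pi_\infty. \tag{5}$$

Choose an integer $J$, depending only on the stratum sizes, with $J\to\infty$ and $J^2\le\log M$.

**Assumption 1.** Every $P_s$ lies in $\mathcal P$ and has $\sigma_{\beta_n}^2(P_s)\ge c$.

**Assumption 2.** $\beta_n\to\beta$. In probability, $M\to\infty$ and $\Pi_n$ converges weakly to a fixed $\Pi$.

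**Assumption 3.** $\sum_{s:N_s\ge k}N_s|Q_{\beta_n}(P_s)|\{1+J\,1(N_s\le J)\}=o_P(M^{1/2})$.

**Assumption 4.** $\mathcal I(\Pi)>0$. Moreover, $\beta$ is the only $b\in\Theta$ for which both $Q_b=0$ $\Pi_\infty$-almost everywhere and $\int Q_b(P)P^{N-k}d\Pi_N(P)=0$ for all finite $N$.

Given the strata and $M\to\infty$, the convergence in Assumption 2 always holds along subsequences. Assumption 3 replaces the rate conditions of Vo et al. Its left side is zero when $X$ is discrete and $S=X$, whatever the number of levels. Assumption 4 says that the available estimating functions jointly identify $\beta$. The direction of the first stage may differ between strata.

### 3.2 The estimator

**Step 1 (pilot).** For $v\in\mathcal V^{N-k}$, let $U_{s,N}(b,v)$ be the average of

$$q_b(V_{i_1},\ldots,V_{i_k})\,1\{(V_{i_{k+1}},\ldots,V_{i_N})=v\}$$

over ordered $N$-tuples of distinct members of stratum $s$. Put $\hat\Delta_N(b,v)=M^{-1}\sum_{s:N_s\ge N}N_sU_{s,N}(b,v)$. Minimize $\sum_{N\ge k}2^{-N}\sum_v\hat\Delta_N(b,v)^2$ over $\Theta$. Round the result to the nearest point $\tilde\beta$ of $\Theta\cap M^{-1/2}\mathbb Z$.

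**Step 2 (blocks).** Each stratum with $k\le N_s\le J$ is a *small block*. Cut each larger stratum, in order of observation, into *large blocks* of sizes between $J+1$ and $2J+1$.

**Step 3 (weights).** Let $\bar a=\sup_{\Theta\times\mathcal P}|a_b(P)|$. Define a weight $g^\circ_{N,b}$ as follows. Take a subset of $\lfloor(N-k)^{1/2}\rfloor$ of its arguments and cap their outcomes at $N$. Evaluate $a_b$ at their empirical law, clip the value to $[-\bar a,\bar a]$, and average over subsets. A large block of size $N$ uses $\hat g_N=g^\circ_{N,\tilde\beta}$.

For small blocks, let $\mathcal W$ consist of the families $(g_k,\ldots,g_J)$ of symmetric weights that are bounded by $J$ and depend on each outcome only through $\min(y,J)$. This is a finite-dimensional box. Write $|g|$ for the Euclidean norm of the free values. Choose $\hat g\in\mathcal W$ to maximize the concave quadratic

$$M^{-1}\sum_{\text{small blocks}}(2\dot\psi_{\tilde\beta,g}-\psi_{\tilde\beta,g}^2)-M^{-1/10}|g|^2, \tag{6}$$

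where each block uses the weight for its size.

**Step 4 (update).** Summing over all blocks, set

$$\hat I=\sum\dot\psi_{\tilde\beta,\hat g},\qquad \hat\beta=\tilde\beta-\hat I^{-1}\sum\psi_{\tilde\beta,\hat g}.$$

**Theorem 2 (Asymptotic normality).** *In either model, under Assumptions 1–4,*

$$M^{1/2}(\hat\beta-\beta_n)\rightsquigarrow\mathcal N\{0,\mathcal I(\Pi)^{-1}\},\qquad \hat I/M\to\mathcal I(\Pi)\ \text{in probability}.$$

Thus $\hat\beta\pm1.96\,\hat I^{-1/2}$ is an asymptotically valid 95% interval. The small-block weights are learned by pooling strata of the same size. No individual small-stratum law is estimated.

### 3.3 Efficiency with discrete covariates

Let $X$ take finitely many values with unknown probabilities $p_x$, and take $S=X$. Let $\Lambda_n$ be the law of $(np_X,P_X)$ on $[0,\infty]\times\mathcal P$. For a law $\Lambda$ on this space, draw $(\lambda,P)\sim\Lambda$ and $N\sim1+\text{Poisson}(\lambda)$, with $N=\infty$ if $\lambda=\infty$. Let $\Pi^\Lambda$ be the law of $(N,P)$ restricted to $N\ge k$, and put $\mathcal I_\Lambda=\mathcal I(\Pi^\Lambda)$.

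**Theorem 3 (Efficiency).** *Let $\beta$ be interior to $\Theta$. Suppose that $\Lambda$-almost every $P$ satisfies $Q_\beta(P)=0$, $P\bar y^4\le C_0$ and $\sigma_\beta^2(P)\ge1/C_0$. Suppose that $\mathcal I_\Lambda>0$ and that $c$ is small enough, depending on $C_0$ and $\beta$.*

*(i) If $(\beta_n,\Lambda_n)\to(\beta,\Lambda)$, Assumption 1 holds, and Assumption 4 holds for $\Pi^\Lambda$, then*

$$\sqrt n(\hat\beta-\beta_n)\rightsquigarrow\mathcal N(0,\mathcal I_\Lambda^{-1}).$$

*(ii) Let $\beta\ne0$ in the logistic model. For any estimators $\check\beta_n$, bounded bowl-shaped loss $\ell$ and neighbourhood $\mathcal U$ of $(\beta,\Lambda)$,*

$$\liminf_n\,\sup\,E\ell\{\sqrt n(\check\beta_n-\beta_n)\}\ge E\ell\{\mathcal N(0,\mathcal I_\Lambda^{-1})\}.$$

*The supremum is over laws in the model that satisfy Assumption 1 and $(\beta_n,\Lambda_n)\in\mathcal U$.*

Part (i) holds along every convergent sequence, so it matches part (ii) as $\mathcal U$ shrinks.

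As an illustration, let there be $K$ equally likely levels with $n/K\to\lambda\in(0,\infty)$. Let the empirical distribution of the $P_x$ tend to $G$. By Lemma 2(b) below,

$$\mathcal I_\Lambda=\sum_{N\ge k}\frac{e^{-\lambda}\lambda^{N-1}}{(N-1)!}\,I_N(\beta,G)\le\operatorname{pr}\{\text{Poisson}(\lambda)\ge k-1\}\int i_\beta\,dG.$$

This is strictly below the classical information $\int i_\beta\,dG$, which is attained when $n/K\to\infty$. The next result allows any number of levels.

**Theorem 4 (Minimax rate).** *Fix a law $P^*$ with support $\mathcal V_0$ and $Q_\beta(P^*)=0\ne\dot Q_\beta(P^*)$, where $\beta\ne0$ in the logistic model. Take $c$ small enough. Consider the laws in the model for which $X$ is uniform on $K$ levels and every $(\beta_n,P_x)$ lies in a sufficiently small fixed neighbourhood of $(\beta,P^*)$. Put*

$$\varepsilon_n=\min\{1,\ n^{-1/2}+(K^{k-1}/n^k)^{1/2}\}.$$

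*For some $c'>0$, every estimator errs by at least $c'\varepsilon_n$ with probability at least $1/4$ under one of these laws. If $\varepsilon_n\to0$ and $\Theta$ is the range of effects in the neighbourhood, then $\hat\beta-\beta_n=O_P(\varepsilon_n)$ uniformly over them.*

In both models, $\sqrt n$-estimation is therefore possible exactly when $K=O(n)$. Consistency is possible exactly when $K=o(n^2)$ in the multiplicative model, and when $K=o(n^{8/7})$ in the logistic model.

### 3.4 General covariates and machine learning

We now return to the setting of Vo et al., with a fixed law in model (1) and $X\in\mathbb R^p$. Evaluate $\mu_{tz}$ at $(\beta,P_X)$ and put

$$\omega=\mu_{00}+\mu_{01},\qquad r=e^m,\qquad \rho=\mu_{01}/\omega.$$

Assume that $P_X\bar y^4$ is bounded. Assume also that $\mu_{00}$, $\mu_{01}$ and $E\{\operatorname{var}(Y_1\mid X,Z,D_0,Y_0,D_1)\mid X\}$ are bounded away from zero, and take $c$ small enough.

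Split the sample into a fixed number of folds of equal size. For each fold, obtain uniformly bounded estimates $\hat r,\hat\rho$ from the other folds, with $L_2$ errors $\delta_r,\delta_\rho$. Form strata by crossing two partitions:

- a grid of mesh $n^{-1/2}\log n$ for $(\hat r,\hat\rho)$;
- a partition of $\mathbb R^p$ into at most $\log n$ cells, taken from a nested sequence that generates the Borel sets.

Take $J=\lfloor\log\log n\rfloor$ and delete strata with at most $J$ members. Compute $\hat\beta$ in each fold, and call the average $\bar\beta$.

**Corollary 1.** *Suppose that $\beta$ is the only $b\in\Theta$ with $Q_b(P_X)=0$ almost surely, and that $\mathcal I=E\,i_\beta(P_X)>0$. If $\delta_r\delta_\rho=o_P(n^{-1/2})$ and $\delta_r+\delta_\rho=o_P(1/\log n)$, then*

$$\bar\beta-\beta=-\frac1{n\mathcal I}\sum_{i=1}^na_\beta(P_{X_i})\,\phi_{\beta,P_{X_i}}(V_i)+o_P(n^{-1/2}).$$

*In particular, $\sqrt n(\bar\beta-\beta)\rightsquigarrow\mathcal N(0,\mathcal I^{-1})$.*

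This strengthens Theorem 3 of Vo et al. in both hypothesis and conclusion. Both $r$ and $\rho$ are ratios of linear combinations of their six regressions, taken with index function $g(X,Z)=Z$. Their rate conditions thus give $\delta_r,\delta_\rho=o_P(n^{-1/4})$, whereas here one error may decay logarithmically.

For the conclusion, note that $\phi_{\beta,P_X}=\omega(Z-\rho)\epsilon$, where $\epsilon$ is the residual in (1). With binary $Z$, the influence functions in their Theorem 2 are therefore the multiples $w(X)\phi_{\beta,P_X}$. Their estimator corresponds to $w=\{g(X,1)-g(X,0)\}/\omega$. By the Cauchy–Schwarz inequality, its variance on the scale of $\beta$ satisfies

$$E(w^2\sigma_\beta^2)/\{E(w\dot Q_\beta)\}^2\ge\mathcal I^{-1},$$

with equality only if $w\propto\dot Q_\beta/\sigma_\beta^2$. Thus $\bar\beta$ is semiparametric efficient, with no smoothness or rate condition on the optimal weight.

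## 4 Extension to repeated cross-sections

Suppose that each individual is seen at one time $T$, so that $V=(T,Z,D,Y)$, and that $T$ is ignorable given $(X,Z)$. Replace the event $\{Z=z\}$ by $\{T=t,Z=z\}$ in the definitions of $\mu_{tz}$ and $\pi_{dy}$. Replace $\zeta_z$ by $\zeta_{tz}=P(T=t,Z=z)$. The logistic polynomial is still (3). The multiplicative polynomial becomes

$$Q_b=\mu_{11}\mu_{00}\zeta_{10}\zeta_{01}-\mu_{10}\mu_{01}\zeta_{11}\zeta_{00},\qquad k=4. \tag{7}$$

Theorems 1–4 hold with $\mathcal V_0=\{0,1\}^4$ and $\bar y=1+y$. Their proofs use only the polynomial form of the kernel and Lemma 1, which covers these cases. For the multiplicative model, the consistency threshold falls from $K=o(n^2)$ to $K=o(n^{4/3})$.

## 5 Conclusion

Efficient inference in these models does not require estimable nuisance functions. The relevant information is (5), and one construction attains it from small strata through to the classical regime.

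Some questions remain. We have treated a constant effect. For $K\gg n$, we prove a limit distribution and rate optimality, but not optimality of the constant. At $\beta=0$ the logistic polynomial factorizes, so Theorem 2 holds there but our lower bounds do not. Finally, the results are asymptotic, and practical choices of $J$ need numerical study.

# Supplementary Materials

Throughout, $C$ is a constant that may change from line to line. The kernel $q_b$ is a polynomial in $e^{-b}$ whose coefficients are bounded by $C\prod_{j\le k}\bar y_j$. Hence $q_b$ and its first two derivatives have bounded fourth moments on $\Theta\times\mathcal P$. By uniform integrability, $Q,\dot Q,\sigma^2,a,i$ are continuous there. So is $f_N(g;\cdot,\cdot)$ for each bounded $g$.

## A Residuals

### A.1 Irreducibility

**Lemma 1.** *Let $\beta\ne0$ in the logistic model, and let $\mathcal F\supset\mathcal V_0$ be finite. Then $Q=Q_\beta$ is irreducible on $\mathbb R^{\mathcal F}$. There are a signed measure $\nu$ on $\mathcal V_0$ and a polynomial $\alpha$ such that*

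$$Q(P+t\nu)=Q(P)+t\alpha(P).$$

*Moreover, $\alpha(P)>0$ for every nonnegative measure $P$ that charges all points of $\mathcal V_0$.*

*Proof.* The linear forms that occur in $Q$ are linearly independent already on $\mathbb R^{\mathcal V_0}$. They are the $\mu$'s, or the $\pi_{dy}$ with $(d,y)\ne(0,0)$, together with any $\zeta$'s. Treat them as variables.

We write $Q=\alpha x+\gamma$ for one variable $x$, and take $\nu$ to change only $x$, at unit rate. Irreducibility follows if $\alpha$ and $\gamma$ are coprime. For (2) and (7), take $x=\mu_{11}$. Then $\alpha$ and $\gamma$ are monomials in disjoint variables.

For (3), take $x=\pi_{01}$ in cell $(t,z)=(1,1)$. Put $\Gamma=B_{01}B_{10}A_{00}$ and $\Gamma'=A_{01}A_{10}B_{00}$. With $\pi$ and $\zeta$ referring to that cell,

$$\alpha=L_{11}(\Gamma+\Gamma'),\qquad \gamma=u\pi_{11}(\pi_{11}+\pi_{10})(\Gamma+\Gamma')-\zeta L_{11}\Gamma'.$$

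Positivity of $\alpha$ follows from that of the $L$'s, $A$'s and $B$'s.

Since $u\ne1$, no $L_{tz}$ divides its own $\pi_{11}(\pi_{11}+\pi_{10})$. Each $A_{tz}$ and $B_{tz}$ is therefore irreducible, being linear in $\pi_{01}$ with coprime coefficients. They are pairwise nonproportional, so $\Gamma$ and $\Gamma'$ are coprime. Also, $L_{11}$ does not divide $\gamma$, because $\Gamma+\Gamma'$ does not involve its variables.

A common irreducible factor of $\alpha$ and $\gamma$ must thus be $\zeta$, and must divide $\Gamma+\Gamma'$. For cross-sections, $\zeta$ does not occur in $\Gamma+\Gamma'$. For panels, setting $\zeta_1=0$ leaves $\zeta_0A_{01}(A_{10}L_{00}-L_{10}A_{00})\ne0$. So there is no common factor. ∎

Let $P^*$ have support $\mathcal V_0$ and $Q_\beta(P^*)=0$. The uniform law is one example. The gradient of $Q_\beta$ at $P^*$ is $\phi_{\beta,P^*}$, and its integral against $\nu$ is $\alpha(P^*)>0$. Hence $\sigma_\beta^2(P^*)>0$.

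### A.2 Proof of Theorem 1

Sufficiency follows from (4). For necessity, fix $\mathcal F$ and $P^*$ as above, and consider the form $H(P)=P^Nh$ on $\mathbb R^{\mathcal F}$. Division with remainder in $x$ gives $\alpha^NH=QH_1+H_0$, with $H_0$ constant along $\nu$.

Let $P$ be near $P^*$ and have positive coordinates. Then $P'=P-Q(P)\nu/\alpha(P)$ is a positive measure near $P^*$ with $Q(P')=0$. By homogeneity $H(P')=0$, so $H_0(P)=H_0(P')=0$. Such $P$ form a nonempty open set, and hence $H_0=0$.

The irreducible polynomial $Q$ involves $x$ and $\alpha$ does not. Therefore $Q$ divides $H$. If $N<k$, this forces $H=0$. Otherwise write the quotient as $NP^{N-k}g$. Symmetric functions are determined by their forms, so $h=\psi_{\beta,g}$ on $\mathcal F^N$. The quotient is unique, so these weights agree as $\mathcal F$ increases. ∎

This proof uses only laws on $\mathcal F$ in an arbitrarily small neighbourhood of $P^*$. We call this the *local version* of Theorem 1.

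### A.3 Proof of Proposition 1

Fix $X$ and $Z=z$, and work with the conditional law of $V$. Strictly positive laws in the model exist: take $D_t$ independent of $Y_t^0$, with suitable means. Near such a law, the model prescribes the time-one coordinate $\pi_{01}$ as

$$(\text{a function of the time-zero margin})-\frac{u\pi_{11}(\pi_{11}+\pi_{10})}{u\pi_{11}+\pi_{10}},$$

and leaves the other coordinates free. This function is not affine when $u\ne1$. The mean of $\epsilon$ is an affine function that vanishes on its graph, so it vanishes identically. ∎

## B Estimation

### B.1 Properties of the information

For bounded $g$ and $\xi\in L_2(P)$ with $P\xi=0$, symmetry and independence give

$$P^N\Big\{\psi_{b,g}\sum_{j=1}^N\xi(V_j)\Big\}=N\,P(\phi_{b,P}\xi)\,P^{N-k}g+N(N-k)Q_b(P)\,P^{N-k}\{g\,\xi(V_1)\}. \tag{8}$$

The identity also holds for square-integrable $g$ when $\xi$ is bounded.

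**Lemma 2.** *Let $P\in\mathcal P$ and $\sigma_b^2(P)\ge c$.*

*(a) There are constants $0<c_N<C_N$ such that $c_NP^{N-k}g^2\le P^N\psi_{b,g}^2\le C_NP^{N-k}g^2$ for all symmetric $g$.*

*(b) $f_N(g;b,P)\le i_b(P)+CN\|g\|_\infty|Q_b(P)|$.*

*(c) If $b_n\to b$, $G_n\to G$ weakly, and $G_n$ is concentrated on $\{\sigma_{b_n}^2\ge c\}$, then $\limsup I_N(b_n,G_n)\le I_N(b,G)$.*

*(d) $\mathcal I$ is upper semicontinuous on finite measures concentrated on $\{Q_\beta=0,\ \sigma_\beta^2\ge c\}$.*

*Proof.* (a) The upper bound is Jensen's inequality. For the lower bound we use Bombieri's inequality (Beauzamy et al., 1990). For symmetric tensors of orders $k$ and $N-k$ on a finite set, it states in Euclidean norms that

$$\|\operatorname{Sym}(q\otimes g)\|^2\ge\binom Nk^{-1}\|q\|^2\|g\|^2.$$

Apply it on $\mathcal F$, after multiplying by $P(v)^{1/2}$ in each argument. Let $\mathcal F\uparrow\mathcal V$, and use $P^kq_b^2\ge\sigma_b^2(P)/k^2$.

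It follows that the supremum defining $I_N$ is unchanged if $g$ ranges over $L_2(\int P^{N-k}dG)$, or over finitely supported weights.

(b) Put $\Phi=\sum_j\phi_{b,P}(V_j)$ and $a=a_b(P)$. Integrate $\psi^2\ge2a\psi\Phi-a^2\Phi^2$. Then use (8), $P^N\Phi^2=N\sigma_b^2$ and $a\sigma_b^2=\dot Q_b$.

(c) Put $\bar P_n=\int P^{N-k}dG_n$ and $\bar P=\int P^{N-k}dG$. Then $\bar P_n\to\bar P$ in total variation. Choose weights $g_n$ within $1/n$ of the supremum and with nonnegative criterion. The linear part of the criterion is at most $C(\bar P_ng_n^2)^{1/2}$. So (a) gives $\bar P_ng_n^2\le C$.

Along a subsequence, $g_n$ converges pointwise on the support of $\bar P$ to some $g\in L_2(\bar P)$. The linear parts converge, since outside a finite subset $E$ of that support they contribute at most $C\bar P_n(E^c)^{1/2}$. Every subtuple of a point charged by $\int P^NdG$ is charged by $\bar P$. Fatou's lemma therefore applies to the quadratic parts. The limit superior is at most $\int f_N(g;b,P)\,dG\le I_N(b,G)$.

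(d) Use (c) for $N\le N_0$, and (b) for $N>N_0$. If $\Pi^{(n)}\to\Pi$, this gives

$$\limsup\mathcal I(\Pi^{(n)})\le\sum_{N\le N_0}I_N(\beta,\Pi_N)+\int_{N>N_0}i_\beta\,d\Pi.$$

Now let $N_0\to\infty$. ∎

### B.2 Large blocks

**Lemma 3.** *There are $\epsilon_N\downarrow0$ such that, for $b,b'\in\Theta$, $P\in\mathcal P$, large $N$ and $g=g^\circ_{N,b'}$,*

$$|P^{N-k}g-a_{b'}(P)|\le\epsilon_N,$$

$$P^N\Big\{\psi_{b,g}-a_{b'}(P)\sum_j\phi_{b,P}(V_j)\Big\}^2\le N\epsilon_N+CN^2Q_b(P)^2.$$

*Proof.* Let $l=\lfloor(N-k)^{1/2}\rfloor$. Let $\hat a$ be the clipped value computed from the first $l$ observations, and let $U$ be the U-statistic with kernel $q_b$ on the others. Then $\psi_{b,g}$ is the symmetrization of $N\hat aU$.

The value $a=a_{b'}(P)$ is a continuous function of $b'$ and finitely many moments of order at most two. Capping changes the data with probability at most $Cl/N^4$. Chebyshev's inequality and clipping thus give $E(\hat a-a)^2\to0$ uniformly. This proves the first claim.

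Hoeffding's decomposition gives $NU=NQ_b(P)+\sum_{j>l}\phi(V_j)+R$, with $ER^2\le C$. Hence

$$N\hat aU-a\sum_j\phi(V_j)=(\hat a-a)\sum_{j>l}\phi(V_j)-a\sum_{j\le l}\phi(V_j)+\hat a\{R+NQ_b(P)\}.$$

The second moment is at most $C\{NE(\hat a-a)^2+l+1+N^2Q_b(P)^2\}$. Symmetrization cannot increase it. ∎

### B.3 Proof of Theorem 2

Condition on the stratum labels. By passing to almost surely convergent subsequences, we may treat Assumptions 2 and 3 as deterministic limits. Observations are then independent, with law $P_s$ in stratum $s$. The limit $\Pi$ is concentrated on $\{Q_\beta=0,\sigma_\beta^2\ge c\}$. Write $\mathcal I=\mathcal I(\Pi)$.

**The pilot.** Use the Hilbert norm $\|\Delta\|^2=\sum_N2^{-N}\sum_v\Delta_N(v)^2$. The mean of $\hat\Delta(b)$ is $\Delta^{(n)}(b)$, where

$$\Delta_N^{(n)}(b)=\int_{N'\ge N}Q_b(P)P^{N-k}\,d\Pi_n(N',P).$$

Define $\Delta(b)$ in the same way from $\Pi$.

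A U-statistic of order $N$ on $N_s$ observations has variance at most $N/N_s$ times the second moment of its kernel. Summing over $v$ and $s$ bounds the total variance of $\hat\Delta_N(b)$ by $CN/M$. The same bound holds for each coefficient of $\hat\Delta$ as a polynomial in $e^{-b}$. Therefore

$$\sup_b\|\hat\Delta(b)-\Delta^{(n)}(b)\|=O_P(M^{-1/2}).$$

Suppose that $\Delta(b)=0$. Sum out one argument of $\Delta_{N+1}$ and subtract the result from $\Delta_N$. This gives $\int Q_bP^{N-k}d\Pi_N=0$. Next, sum out all but $k$ arguments of $\Delta_N$ and let $N\to\infty$. This gives $\int Q_bP^kd\Pi_\infty=0$, and integrating $q_b$ yields $\int Q_b^2\,d\Pi_\infty=0$. By Assumption 4, $b=\beta$. The same argument with $\dot Q_\beta$ shows that $\dot\Delta(\beta)=0$ would imply $\mathcal I=0$.

Thus $\{\Delta(b)-\Delta(\beta)\}/(b-\beta)$ extends to a continuous function on $\Theta$ with no zero. The coefficients of $\Delta^{(n)}$ converge in norm to those of $\Delta$. For large $n$ and all $b\in\Theta$, it follows that

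$$\|\Delta^{(n)}(b)-\Delta^{(n)}(\beta_n)\|\ge|b-\beta_n|/C.$$

Assumption 3 gives $\|\Delta^{(n)}(\beta_n)\|=o(M^{-1/2})$. Hence $\tilde\beta-\beta_n=O_P(M^{-1/2})$.

We now use Le Cam's discretization argument. With arbitrarily high probability, $\tilde\beta$ is one of boundedly many deterministic points. We may thus replace it by a deterministic $b_n=\beta_n+O(M^{-1/2})$, provided that the leading term of our final expansion does not depend on $b_n$.

**The population criterion.** From now on $\Pi_n$ denotes the profile of the blocks. It has the same limit, because only sizes above $J$ have changed and they remain above $J$. Extend each $g\in\mathcal W$ by $g_N=g^\circ_{N,b_n}$ for $N>J$, and put

$$F_n(g)=\int f_N(g_N;\beta_n,P)\,d\Pi_n(N,P).$$

We claim that

$$\limsup_n\sup_{g\in\mathcal W,\ 0\le t\le2}F_n(tg)\le\mathcal I\le\liminf_n\sup_{g\in\mathcal W}F_n(g). \tag{9}$$

For the first inequality, Lemma 2(b) bounds $F_n(tg)$ by

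$$\sum_{N\le N_0}I_N(\beta_n,\Pi_{n,N})+\int_{N>N_0}i_{\beta_n}\,d\Pi_n+CJ^2\int|Q_{\beta_n}|\,d\Pi_n.$$

The last term tends to zero. Apply Lemma 2(c), and then let $N_0\to\infty$.

For the second inequality, use fixed, finitely supported, nearly optimal weights for $N\le N_0$. Use $g^\circ_{N,b_n}$ for $N>N_0$. This family belongs to $\mathcal W$ for large $J$. By Lemma 3, uniformly over blocks with $N>N_0$,

$$f_N(g^\circ_{N,b_n};\beta_n,P)\ge i_{\beta_n}(P)-C\epsilon_{N_0}^{1/2}-CN|Q_{\beta_n}(P)|-o(1).$$

Integrate, let $n\to\infty$, and then let $N_0\to\infty$. This proves (9).

The dimension of $\mathcal W$ is at most $J\{8(J+1)^2\}^J=M^{o(1)}$. The penalty in (6) thus tends to zero uniformly. Let $g^*$ maximize $F_n(g)-M^{-1/10}|g|^2$, and write $F_n(tg^*)=2te_1-t^2e_2$.

By (9), $2e_1-e_2\to\mathcal I$, and $2te_1-t^2e_2\le\mathcal I+o(1)$ for $t\in[0,2]$. The choice $t=1/2$ shows that $e_2$ is bounded. Every subsequential limit of the quadratic is maximized at $t=1$. Hence

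$$e_1\to\mathcal I,\qquad e_2\to\mathcal I. \tag{10}$$

**The estimated weights.** Each coefficient of the random quadratic in (6) has variance at most $CJ^4/M$. Its mean changes by at most $CJ^2M^{-1/2}$ when $b_n$ is replaced by $\beta_n$. Up to an additive constant, (6) therefore differs from the criterion defining $g^*$ by $O_P(M^{-1/2+o(1)})$, uniformly on $\mathcal W$. That criterion is strongly concave, because of its penalty. Hence

$$|\hat g-g^*|=O_P(M^{-1/5+o(1)}).$$

Let $\Psi(b,g)$ be the sum of $\psi_{b,g}$ over blocks. It is affine in the coordinates of $g$. By (4) and Assumption 3, each such coefficient of $\Psi(\beta_n,\cdot)$ is $O_P(JM^{1/2})$. Each coefficient of $\dot\Psi(\beta_n,\cdot)$ is $O_P(M)$. Consequently,

$$\Psi(\beta_n,\hat g)=\Psi(\beta_n,g^*)+o_P(M^{1/2}),\qquad \dot\Psi(\beta_n,\hat g)=\dot\Psi(\beta_n,g^*)+o_P(M).$$

**The limit distribution.** The summands of $\Psi(\beta_n,g^*)$ are independent. By (4) and Assumption 3, their absolute means add to $o(M^{1/2})$. Their second moments add to $Me_2$, and their fourth moments add to at most $CJ^8M$. Lyapunov's theorem and (10) give

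$$M^{-1/2}\Psi(\beta_n,g^*)\rightsquigarrow\mathcal N(0,\mathcal I).$$

Chebyshev's inequality gives $\dot\Psi(\beta_n,g^*)/M=e_1+o_P(1)$.

Lemma 3, Assumption 3 and the uniform continuity of $a$ show that $\Psi(\beta_n,g^*)=\Psi^*+o_P(M^{1/2})$, where

$$\Psi^*=\sum_{\text{small blocks}}\psi_{\beta_n,g^*}+\sum_{i\text{ in large blocks}}a_{\beta_n}(P_{S_i})\,\phi_{\beta_n,P_{S_i}}(V_i). \tag{11}$$

This expression does not depend on $b_n$.

Finally, $\sup_{b,g}|\ddot\Psi(b,g)|=O_P(JM)$. Taylor's formula gives $\hat I/M\to\mathcal I$ in probability, and

$$\hat\beta-\beta_n=-\frac{\Psi(\beta_n,\hat g)+O_P(J)}{\hat I}=-\frac{\Psi^*}{M\mathcal I}+o_P(M^{-1/2}). \tag{12}$$

This proves the theorem. ∎

### B.4 Proof of Corollary 1

Fix a fold and condition on the other folds. With $w_t=y_te^{-\beta d_t}$,

$$\phi_{\beta,P}=z(\mu_{00}w_1-\mu_{10}w_0)+(1-z)(\mu_{11}w_0-\mu_{01}w_1)-2Q_\beta(P).$$

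For every $P_s$, the coefficient of $y_1$ is bounded away from zero. Expected conditional variances can only increase when $X$ is coarsened to $S$. Thus Assumption 1 holds.

There are $O(n/\log n)$ strata, so only $o(n)$ individuals are deleted. All remaining blocks are large. Since $S$ refines a generating sequence of partitions, $P_S-P_X\to0$ in probability in total variation. Therefore $\Pi$ puts all its mass at $N=\infty$, with $\Pi_\infty$ the law of $P_X$. Assumptions 2 and 4 follow.

Model (1) gives $\mu_{01}=\omega\rho$, $\mu_{11}=\omega r\rho$ and $\mu_{10}+\mu_{11}=\omega r$. Hence

$$Q_\beta(P_S)=E(\omega\mid S)E(\omega r\rho\mid S)-E(\omega r\mid S)E(\omega\rho\mid S).$$

This is a bounded multiple of the $\omega$-weighted covariance of $r$ and $\rho$ given $S$. Compare $(r,\rho)$ with the centre of its estimated grid cell and apply the Cauchy–Schwarz inequality:

$$E|Q_\beta(P_S)|\le C(\delta_r+n^{-1/2}\log n)(\delta_\rho+n^{-1/2}\log n)=o_P(n^{-1/2}).$$

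Markov's inequality gives Assumption 3.

We may now use (11) and (12). Restoring the deleted individuals to (11) adds a centred term with variance $o(n)$. Replacing $P_{S_i}$ by $P_{X_i}$ changes each summand by a centred variable whose second moment tends to zero. This gives the stated expansion within each fold. Averaging over folds completes the proof. ∎

## C Efficiency bounds

### C.1 Proof of Theorem 3(i)

Consider $n^{-1}\sum_i\varphi(N_{X_i},P_{X_i})$, where $\varphi$ is continuous and does not depend on $N$ for $N\ge N_0$. Such functions are dense among the continuous functions. Given $X_i$, we have $N_{X_i}\sim1+\text{Binomial}(n-1,p_{X_i})$. The mean of this average thus converges to its value under the Poisson law defining $\Pi^\Lambda$.

Changing one label changes the average by $O(N_0/n)$. By the Efron–Stein inequality, its variance tends to zero. Hence $(M/n)\Pi_n\to\Pi^\Lambda$ in probability. Since $\mathcal I$ is positively homogeneous, Theorem 2 gives the result. ∎

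### C.2 Proof of Theorem 3(ii)

Call $P$ *regular* if $Q_\beta(P)=0$, $P\bar y^4\le1/(2c)$ and $\sigma_\beta^2(P)\ge2c$. Take $c$ so small that $\Lambda$-almost every law is regular, and that the uniform law on $\mathcal V_0$ satisfies both inequalities strictly.

**Paths.** For regular $P$, truncate $\phi_{\beta,P}$ at a large constant and centre it. The resulting $\xi$ is uniformly bounded, and $P(\phi_{\beta,P}\xi)\ge c$ by the fourth moment bound.

The expression $Q_{\beta+\delta}\{(1+t\xi)P\}$ is a polynomial in $(t,e^{-\delta})$ with bounded coefficients. Its $t$-derivative at $t=\delta=0$ is $P(\phi_{\beta,P}\xi)$. The implicit function theorem gives a root $t(\delta)$ on a common interval, with $t(0)=0$ and uniformly bounded first two derivatives.

Put $P_\delta=\{1+t(\delta)\xi\}P$. For small $\delta$, this law lies in the model with effect $\beta+\delta$ and satisfies Assumption 1. Its score $\xi_P$ at zero is uniformly bounded, and

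$$P(\phi_{\beta,P}\xi_P)=-\dot Q_\beta(P). \tag{13}$$

**A discrete approximation.** Choose finite sets $\mathcal F$ increasing to $\mathcal V$. Let $\{R_l\}$ be a countable family of finitely supported regular laws that is dense among the regular laws on each $\mathcal F$. By the local version of Theorem 1, its conclusion holds whenever $R_l^Nh=0$ for all $l$.

Fix $\eta>0$, and take $\mathcal U$ open. Choose $\Lambda'=\sum_j\gamma_j\delta_{(\lambda_j,P_j)}$, with all $\gamma_j>0$, such that:

- the $P_j$ are regular, and the $\lambda_j$ lie in a compact subset of $(0,\infty)$;
- the atoms include every $(\lambda,R_l)$ with rational $\lambda\in[1,2]$;
- $(\beta,\Lambda')\in\mathcal U$ and $\mathcal I_{\Lambda'}\le\mathcal I_\Lambda+\eta$.

This is possible by Lemma 2(d) and the continuity of $\Lambda\mapsto\Pi^\Lambda$. Put $\kappa=\sum_j\gamma_j/\lambda_j$ and $w_j=\gamma_j/(\kappa\lambda_j)$.

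**The experiment for one stratum.** Let $(\theta_j)$ be bounded, with $\sum w_j\theta_j=0$. Draw a hidden index $j$ with probability $w_j(1+\delta\theta_j)$. Draw $N\sim\text{Poisson}(\lambda_j)$, and then $V_1,\ldots,V_N$ independently from $P_{j,\delta}$. Observe $O=(N,V_1,\ldots,V_N)$.

The complete-data score is continuous in $\delta$ and bounded by $C(1+N)$. The complete-data experiment is thus differentiable in quadratic mean. This property passes to $O$, with the score replaced by its conditional expectation (van der Vaart, 1998, Lemmas 7.6 and 25.34). The observed score is therefore

$$s_0+E(\theta_j\mid O),\qquad s_0=E\Big\{\sum_i\xi_{P_j}(V_i)\,\Big|\,O\Big\}.$$

Let $h$ be the residual of $s_0$ after projection on the closed span of the variables $E(\theta_j\mid O)$. It is symmetric in the $V_i$ and satisfies $E(h\mid j)=0$ for every $j$. Write $h_N$ for its restriction to size $N$. For each $l$, the series

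$$\sum_N\lambda^NR_l^Nh_N/N!$$

converges absolutely and vanishes at every rational $\lambda\in[1,2]$. All its coefficients are therefore zero.

By Theorem 1, $h_N=0$ for $N<k$, and $h_N=-\psi_{\beta,g_N}$ otherwise. Lemma 2(a) shows that $g_N$ is square integrable. Now use (8), (13) and $Eh^2=E(hs_0)$:

$$Eh^2=2E(hs_0)-Eh^2=\sum_{N\ge k}\sum_jw_j\frac{e^{-\lambda_j}\lambda_j^N}{(N-1)!}f_N(g_N;\beta,P_j)\le\frac{\mathcal I_{\Lambda'}}{\kappa}.$$

We can thus choose $\theta$ so that the Fisher information is at most $(\mathcal I_\Lambda+2\eta)/\kappa$. We can also make it positive, if necessary by adding a small direction that changes $EN$.

**Return to a sample of size $n$.** Observe $K=\lceil(1+\eta')\kappa n\rceil$ independent strata, where $0<\eta'\le\eta$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to this one-parameter experiment. It bounds the limiting maximal risk of any randomized estimator, over finite sets of values $\delta=t/\sqrt n$, from below by the risk of a centred normal law with the inverse information as variance. Here the information per unit of $n$ is asymptotically at most $(1+\eta)(\mathcal I_\Lambda+2\eta)$.

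Pool the observations in random order, and use the stratum number as $X$. Given the hidden indices $j_1,\ldots,j_K$, this is an independent sample of Poisson size from the law with

$$p_x\propto\lambda_{j_x},\qquad P_x=P_{j_x,\delta}.$$

That law lies in the model with effect $\beta+\delta$. With probability tending to one, the sample has at least $n$ members. Its $\Lambda_n$ converges in probability to the image of $\Lambda'$ under $\lambda\mapsto\lambda/(1+\eta')$. For small $\eta'$, we then have $(\beta+\delta,\Lambda_n)\in\mathcal U$ with probability tending to one.

Apply $\check\beta_n$ to the first $n$ observations. Since $\ell$ is bounded, its risk in the mixture experiment is at most the supremum in the theorem plus $o(1)$. Letting $\eta\to0$ completes the proof. ∎

### C.3 Proof of Theorem 4

We have

$$EM=n\operatorname{pr}\{\text{Binomial}(n-1,1/K)\ge k-1\}\asymp\min(n,\,n^k/K^{k-1}).$$

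Hence $\varepsilon_n\asymp(1+EM)^{-1/2}$.

**Upper bound.** Resampling one label changes $M$ by at most $k$, and changes it at all with probability at most $2EM/n$. The Efron–Stein inequality gives $\operatorname{var}M\le k^2EM$. Thus $M/EM\to1$ in probability when $\varepsilon_n\to0$.

Take the neighbourhood to be a closed product set on which $\dot Q_b(P)$ has constant sign and $\sigma_b^2(P)\ge c$. Every limiting profile then satisfies Assumption 4, as is seen by using constant weights. Any sequence of laws and labels with $M\to\infty$ has a subsequence that satisfies Assumption 2. The conditional proof of Theorem 2 applies along it. Hence $M^{1/2}(\hat\beta-\beta_n)$ is uniformly tight.

**Lower bound.** Consider the laws $R$ on $\mathcal V_0$ that are near $P^*$ and have $Q_\beta(R)=0$. By the local version of Theorem 1, their powers $R^{k-1}$ span all symmetric tensors of order $k-1$. Choose a basis $R_1^{k-1},\ldots,R_d^{k-1}$, and take the paths $R_{j,\delta}$ from Section C.2.

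For small $\delta$, the tensors $R_{j,\delta}^{k-1}$ still form a basis. The equation

$$\sum_jw_j(\delta)R_{j,\delta}^{k-1}=d^{-1}\sum_jR_j^{k-1}$$

therefore defines smooth positive weights. They add to one, by comparison of total masses. Draw the laws $P_x$ independently from the $R_{j,\delta}$ with these weights.

Given the labels, a stratum with fewer than $k$ members has a law that does not depend on $\delta$. For a stratum of size $N\ge k$, revealing $j$ shows that the Kullback–Leibler divergence between $\delta$ and $0$ is at most $CN\delta^2$. The total divergence is thus at most $C\delta^2EM$.

Take $\delta$ to be a small constant multiple of $(1+EM)^{-1/2}$. By Pinsker's inequality, the two mixtures are within total variation distance $1/2$. Their effects differ by $\delta$. Every estimator therefore errs by at least $\delta/2$ with probability at least $1/4$ under one of the mixtures, and hence under one of its component laws. ∎
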